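# How Many Skewed Sources Can Estimating Functions Handle in Noisy Independent Component Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis with $n$ sensors, $m$ sources and additive noise is considered, where the source distributions are unknown except for their zero means. Kawanabe and Murata (2000) constructed estimating functions for this model when $m<n$ and the noise is Gaussian. We determine how far both restrictions can be removed.

For $n\ge37$ and a generic mixing matrix, the largest $m$ that admits a nonsingular estimating function is exactly $n(n-3)/2+\lfloor (n+1)/3\rfloor$ when the sensor noises are independent with unknown distributions. For Gaussian noise it is $n(n-1)/2$ if the noise variances are also estimated, and $n(n-1)/2+\lfloor (n-1)/3\rfloor$ if they are known. Up to these numbers, polynomials of degrees 2, 3 and 5 suffice whenever the sources have nonzero third and fifth cumulants. Beyond them every estimating function, polynomial or not, is singular at all smooth rapidly decreasing densities.

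If the densities may fluctuate slightly in time, the same numbers limit all estimators. Under the same assumptions and a tail condition, the local minimax error from $T$ observations is $O(T^{-1/2})$ up to the threshold and at least of order $T^{-1/4}$ beyond it.

## 1 Introduction

Independent component analysis (ICA) explains a vector of measurements as a linear mixture of independent signals with unknown distributions. Amari and Cardoso (1997) analyzed its algorithms by means of estimating functions. These are functions of one observation and of the parameter whose mean is zero whatever the source distributions are. The resulting equations need no estimate of those distributions, and they remain unbiased when the distributions change in time.

Kawanabe and Murata (2000) carried this approach over to the model

$$x=As+\xi, \tag{1.1}$$

where $A$ is an $n\times m$ matrix and $\xi$ is Gaussian with a diagonal covariance matrix $\Sigma$. They expressed the unbiased polynomials by Hermite polynomials, and combined quartic ones with factor analysis. Their algorithm needs an identifiable factor model, so that $m<n$. They also called for a relaxation of the assumption on the noise.

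For identically distributed observations, more is possible by other means. Without noise, any number of non-Gaussian sources with non-collinear columns is identifiable (Eriksson and Koivunen, 2004). Cumulants handle $m>n$ (De Lathauwer et al., 2007) and non-Gaussian sensor noise (Bonhomme and Robin, 2009). Wang and Seigal (2024) found an identifiability threshold near $n(n-1)/2$ when one source is Gaussian. Their criterion uses the span of the squared columns of $A$, which is also central here.

These results do not provide estimating functions, because cumulants of order four or more involve products of expectations. Methods that tolerate dependent variances or mere mean independence have been studied for square mixtures (Kawanabe and Müller, 2005; Mesters and Zwiernik, 2022; Ribot et al., 2025).

In this paper we find the exact number $m^*$ of sources at which estimating functions cease to exist.

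| Model | Noise | Parameter | $m^*$ |
|---|---|---|---|
| K | Gaussian, known variances | $A$ | $\binom n2+\lfloor\frac{n-1}3\rfloor$ |
| G | Gaussian, unknown variances | $A,\Sigma$ | $\binom n2$ |
| U | independent, unknown distributions | $A$ | $\binom n2-n+\lfloor\frac{n+1}3\rfloor$ |

Model G is that of Kawanabe and Murata. For generic $A$, we prove impossibility beyond $m^*$ when $n\ge5$, at all smooth rapidly decreasing densities. We prove existence up to $m^*$ when $n\ge37$ and the sources have nonzero third and fifth cumulants. With 64 sensors, for example, the three numbers are 2037, 2016 and 1973.

Section 2 prepares the models and two algebraic lemmas. Section 3 describes the parameter directions that no estimating function can detect, and Section 4 determines when such directions exist. Section 5 extends the limit to arbitrary estimators under time-varying distributions. The scope of the results is discussed in Section 6.

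## 2 Mathematical Preliminaries

### 2.1 Noise Models and Estimating Functions

We fix the scale of the sources by setting the first row of $A$ to $(1,\dots,1)$. Their means are zero and their variances are free. This is condition I of Kawanabe and Murata (2000).

To treat the three models together, write

$$x=Bw+\xi_0,\qquad \xi_0\sim N(0,\Sigma),\qquad B=(b_1,\dots,b_M), \tag{2.1}$$

where $\xi_0$ is independent of $w$. In models K and G, we have $B=A$, $w=s$ and $M=m$, and $\Sigma$ is diagonal and positive definite. In model U, we have $B=(A,I_n)$, $w=(s,\xi)$, $M=m+n$ and $\Sigma=0$. The parameter shown in the table is denoted by $\theta$.

The nuisance parameter is the density $\kappa(w)=\prod_j\kappa_j(w_j)$. Let $\mathcal K$ be the set of such products in which every $\kappa_j$ has mean zero and is a Schwartz function, that is, smooth and rapidly decreasing with all its derivatives. The $k$th cumulant of $\kappa_j$ is $c_{kj}$. The density $p(x;\theta,\kappa)$ of $x$ is linear in $\kappa$, and we use the same notation when $\kappa$ is replaced by a signed function.

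A measurable function of $x$ is *unbiased* at $\theta$ if it is integrable with mean zero under $p(x;\theta,\kappa)$ for every $\kappa\in\mathcal K$. An *estimating function* is a finite vector $f(x,\theta)$ of unbiased functions. It is *nonsingular* at $(\theta,\kappa)$ if

$$K=-\int f(x,\theta)\,\frac{\partial p(x;\theta,\kappa)}{\partial\theta^{\mathrm T}}\,dx \tag{2.2}$$

exists and has full column rank.

Thus $-K$ consists of the inner products of $f$ with the scores, as in Amari and Kawanabe (1997). It satisfies $K=\mathrm E[\partial f/\partial\theta^{\mathrm T}]$ whenever the unbiasedness identity can be differentiated under the integral. We allow more equations than parameters. Selecting a nonzero maximal minor of $K$ gives the usual square system.

A property holds *generically* if it holds on a nonempty Zariski open set. For real matrices the exceptions then have measure zero. Generic ranks over $\mathbb R$ and $\mathbb C$ agree, so we may compute them over $\mathbb C$.

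Our conditions on $B$ will be invariant under invertible changes of coordinates and under rescaling of columns. Hence a condition that holds for generic $B$ also holds for generic normalized $A$, including the case $B=(A,I_n)$.

### 2.2 Forms and Hermite Polynomials

Let $S_k$ be the space of forms of degree $k$ in variables $\tau=(\tau_1,\dots,\tau_n)$, and put

$$N=\dim S_2=\binom n2+n .$$

We identify a vector $b$ with $b^{\mathrm T}\tau\in S_1$, and a symmetric matrix $\Sigma$ with $\tau^{\mathrm T}\Sigma\tau\in S_2$. Products such as $b^2v$ are products of forms. The product of two subspaces is the span of the products of their elements. Define

$$U=\operatorname{span}\{b_j^2\},\qquad W=\operatorname{span}\{b_j^3\},\qquad C_k=\sum_{j=1}^M c_{kj}b_j^k . \tag{2.3}$$

Squares span $S_2$. Therefore the squares of generic vectors are independent modulo any given subspace until they fill the quotient.

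The contravariant Hermite polynomials of degrees 2, 3 and 5 are, up to constants, the coefficients of

$$H_2=x^2-\Sigma,\qquad H_3=x^3-3x\Sigma,\qquad H_5=x^5-10x^3\Sigma+15x\Sigma^2 .$$

Here $H_k/k!$ is the part of degree $k$ in $\exp(x-\Sigma/2)$. Suppose that $H_k$ is formed at $\theta$ while $x$ is generated at $\theta'$, and mark quantities at $\theta'$ by a prime. Taking expectations in this formal series gives

$$\mathrm E H_2=D,\qquad \mathrm E H_3=C_3',\qquad \mathrm E H_5=C_5'+10\,C_3'D, \tag{2.4}$$

where $D=C_2'+\Sigma'-\Sigma$.

### 2.3 Sums of Generic Subspaces

The next lemma is a form of the stationarity argument of Ådlandsvik (1987), Nenashev (2017), and Blomenhofer and Casarotti (2023). We keep track of the dimension of the quotient, because our main application has no irreducible group action.

**Lemma 1** Let $V_z$ be an algebraic family of $d$-dimensional subspaces, indexed by an irreducible complex variety $X$, which together span a finite-dimensional space $Y$. Suppose that

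$$\dim Y\ge md+\binom{d-1}2$$

and that the sum of $m$ generic members is not direct. Then there are a subspace $P\subset Y$ and an integer $1\le\rho\le d-1$ with the following properties.

1. The image of a generic $V_z$ in $Y/P$ has dimension $\rho$.
2. $\dim(Y/P)\ge m\rho$.
3. $P$ is invariant under every linear automorphism of $Y$ that permutes the $V_z$ according to an automorphism of $X$.

**Proof** Put $Z(z_1,\dots,z_k)=V_{z_1}+\dots+V_{z_k}$, and let $q_k$ be the generic dimension of $V_z\cap Z(z_1,\dots,z_k)$. The sequence $q_k$ is nondecreasing, and the hypothesis gives $q_{m-1}\ge1$. If $q_k=d$, then $k$ generic members span $Y$.

If the sequence increased strictly from index $m-1$ until it reached $d$, we would have

$$\dim Y\le(m-1)d+(d-1)+\dots+1=md+\binom{d-1}2-1 .$$

Hence $0<q_k=q_{k+1}<d$ for some $k\ge m-1$.

Let $P$ consist of the vectors that belong to $Z(z_1,\dots,z_k)$ for generic $(z_1,\dots,z_k)$. It is a subspace with property 3. Taking a basis shows that a generic $Z(z_1,\dots,z_k)$ contains all of $P$.

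Since $q_k=q_{k+1}$, adding one generic point and then deleting another does not change the intersection with $V_z$. After $k$ such steps,

$$V_z\cap Z(z_1,\dots,z_k)=V_z\cap Z(z_{k+1},\dots,z_{2k}).$$

Fix the right side and vary $z_1,\dots,z_k$. This shows that the intersection lies in $P$, so it equals $V_z\cap P$. Property 1 follows with $\rho=d-q_k$.

It also follows that the image of $V_z$ in $Y/P$ meets $Z(z_1,\dots,z_k)/P$ only in zero. By symmetry, the images of $k+1\ge m$ generic members have a direct sum. This gives property 2. □

The following consequence is of the kind obtained by Nenashev (2017).

**Lemma 2** If $n\ge37$ and $M\le N$, then the sum $\sum_{j=1}^M b_j^3S_2$ is direct for generic $B$.

**Proof** Take $V_z=z^3S_2$ for $z\ne0$, so that $d=N$ and $Y=S_5$. The inequality $\binom{n+4}5\ge\frac32N^2$ is equivalent to $n^3-36n^2-19n+24\ge0$, which holds for $n\ge37$. If the sum were not direct, Lemma 1 would give a nonzero proper $GL_n$-invariant subspace of $S_5$. But $S_5$ is irreducible. □

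## 3 Blind Directions of Estimating Functions

A tangent direction $\dot\theta$ consists of velocities $v_j$ of the columns $b_j$ and a diagonal velocity $\dot\Sigma$. Here $v_j=0$ for $j>m$, and $\dot\Sigma=0$ except in model G. By our normalization, a velocity $v_j$ that is parallel to $b_j$ must be zero.

**Definition 1** A direction is *blind* at $(\theta,\kappa)$ if

$$b_jv_j\in U\ \text{ for all }j,\qquad \sum_jc_{3j}b_j^2v_j\in W,\qquad \dot\Sigma\in U. \tag{3.1}$$

**Theorem 1** Let $\kappa\in\mathcal K$, and let $\dot p$ be the derivative of $p(x;\theta,\kappa)$ in a blind direction. Then $\int f\dot p\,dx=0$ for every function $f$ that is unbiased at $\theta$.

**Proof** We express $\dot p$ as a finite linear combination of densities of the model at the same $\theta$. Put

$$\zeta_j(u)=\int_u^\infty y\,\kappa_j(y)\,dy,\qquad h_j=\zeta_j+\tfrac12c_{3j}\kappa_j' .$$

Up to normalization, $\zeta_j$ is the zero-bias density of Goldstein and Reinert (1997). It is a Schwartz function because $\kappa_j$ has mean zero. Integration by parts gives $\int u\zeta_j\,du=c_{3j}/2$ and $\int u\kappa_j'\,du=-1$. Therefore

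$$\int u\,h_j(u)\,du=0,\qquad u\kappa_j=-h_j'+\tfrac12c_{3j}\kappa_j'' . \tag{3.2}$$

Let $\kappa^{[j]}$ be $\kappa$ with its $j$th factor replaced by $h_j$. By (3.1) there are constants such that

$$b_jv_j=\sum_k\beta_{jk}b_k^2,\qquad \tfrac12\sum_jc_{3j}b_j^2v_j=\sum_k\alpha_kb_k^3,\qquad \tfrac12\dot\Sigma=\sum_k\gamma_kb_k^2 .$$

With $\partial_k=\partial/\partial w_k$, define

$$\eta=\sum_{j,k}\beta_{jk}\,\partial_k^2\kappa^{[j]}-\sum_k\alpha_k\,\partial_k^3\kappa+\sum_k\gamma_k\,\partial_k^2\kappa . \tag{3.3}$$

We claim that

$$\dot p(x)=p(x;\theta,\eta). \tag{3.4}$$

Let $g(y)=\exp(i\omega^{\mathrm T}y-\omega^{\mathrm T}\Sigma\omega/2)$. For a form $\varphi$, write $g_\varphi(w)=(\varphi(\nabla)g)(Bw)$, so that $\partial_kg_\varphi=g_{b_k\varphi}$. The characteristic function of $x$ at $\omega$ is $\int g_1\kappa\,dw$. Its derivative in the given direction is

$$\sum_j\int w_j\,g_{v_j}\,\kappa\,dw+\tfrac12\int g_{\dot\Sigma}\,\kappa\,dw .$$

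By (3.2) and integration by parts, this equals

$$\sum_j\int g_{b_jv_j}\,\kappa^{[j]}\,dw+\tfrac12\sum_jc_{3j}\int g_{b_j^2v_j}\,\kappa\,dw+\tfrac12\int g_{\dot\Sigma}\,\kappa\,dw .$$

Substituting the three expansions and integrating by parts again gives $\int g_1\eta\,dw$. This proves (3.4).

Each term of (3.3) is a product of univariate Schwartz functions with zero first moment. Any such function $h$ is dominated in absolute value by an even Schwartz function $\tilde h$. For example, take

$$\tilde h(u)=\sum_{l\in\mathbb Z}\chi(u-l)\sup_{|y|\ge|l|-1}|h(y)|,$$

where $\chi\ge0$ is an even smooth bump function equal to one on $[-1,1]$. Both $\tilde h$ and $\tilde h+h$ are nonnegative and have zero first moment, so $h$ is a linear combination of two admissible densities.

Consequently $\eta$ is a finite linear combination of members of $\mathcal K$. The theorem follows from (3.4) and unbiasedness. □

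We next show that three degrees detect all other directions. Fix inner products on the spaces $S_k$, and let $\Pi_V$ denote the projection onto the orthogonal complement of a subspace $V$. Define

$$f_0(x,\theta)=\bigl(\Pi_UH_2,\ \Pi_WH_3,\ \Pi_{UW}H_5\bigr). \tag{3.5}$$

**Theorem 2** Suppose that the $b_j^2$ are independent and that $\sum_jb_j^3S_2$ is direct. Then $f_0$ is smooth in the parameter near $\theta$, and it has mean zero for all independent centered $w_j$ with finite fifth moments. If $\kappa\in\mathcal K$ and $c_{5j}\ne0$ for $j\le m$, the kernel of its matrix $K$ consists exactly of the blind directions.

**Proof** The spaces $U$, $W$ and $UW$ have the bases $\{b_j^2\}$, $\{b_j^3\}$ and $\{b_j^3b_k^2\}$, so the projections are smooth. The mean is zero by (2.4) with $\theta'=\theta$.

Blind directions belong to the kernel by Theorem 1. Conversely, let $K\dot\theta=0$. Differentiating (2.4) with respect to $\theta'$ gives

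$$\dot D=2\sum_jc_{2j}b_jv_j+\dot\Sigma\in U,\qquad \dot C_3=3\sum_jc_{3j}b_j^2v_j\in W,$$

and

$$5\sum_jc_{5j}\,b_j^3(b_jv_j)+10\,\dot C_3C_2+10\,C_3\dot D\in UW .$$

The last two terms belong to $UW=\sum_jb_j^3U$. Directness now implies $c_{5j}b_jv_j\in U$ for each $j$. Hence $b_jv_j\in U$, and the first relation gives $\dot\Sigma\in U$. Thus (3.1) holds. □

**Remark** Under these hypotheses, no unbiased function can increase the rank of $K$ when it is appended to $f_0$. This applies to quartic polynomials and to all nonpolynomial functions.

## 4 The Largest Number of Sources

It remains to decide when a nonzero blind direction exists. Model G will be simple. For models K and U, the relevant range is

$$M=\binom n2+d,\qquad 1\le d\le n .$$

### 4.1 A Dimension Count

Put $L_j=\{v: b_jv\in U\}$. For generic $B$,

$$\dim U=M,\qquad \dim L_j=d\quad(j=1,\dots,M). \tag{4.1}$$

Indeed, $S_2/b_jS_1$ has dimension $\binom n2\le M-1$, so the other squares span it. Thus $v\mapsto b_jv$ maps $S_1$ onto $S_2/U$, which has dimension $n-d$.

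Define

$$\Delta=\binom n3+nd-M-m(d-1). \tag{4.2}$$

**Lemma 3** In models K and U, suppose that $n\ge5$, that $A$ is generic and that $\Delta<0$. Then a nonzero blind direction exists for every $\kappa\in\mathcal K$.

**Proof** Consider the gradient map $S_3\to\mathbb R^n\otimes(S_2/U)$. It sends $b_j^2v$ to $2b_j\otimes[b_jv]$. The classes $[b_jv]$ fill $S_2/U$ and the $b_j$ span $\mathbb R^n$, so the map is onto. Its kernel $Y$ therefore has dimension

$$\binom{n+2}3-n(n-d)=\binom n3+nd .$$

The space $Y$ contains $W$ and every $b_j^2L_j$. Also $\dim W=M$, because differentiating a relation among the cubes gives relations among the squares.

By (3.1) and the normalization, the blind directions can be identified with the kernel of

$$\bigoplus_{j\le m}L_j/\langle b_j\rangle\longrightarrow Y/W,\qquad (v_j)\longmapsto\sum_jc_{3j}b_j^2v_j . \tag{4.3}$$

The dimension of the target minus that of the domain is $\Delta<0$. □

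### 4.2 An Extremal Configuration

To show that this count is sharp, we need (4.3) to be injective. This is an interpolation problem for cubics with double points, like that of Alexander and Hirschowitz (1995). Here, however, the spaces $L_j$ are not generic, since each depends on all the columns. We control them by placing the columns on one intersection of diagonal quadrics.

**Lemma 4** Let $n\ge7$, $2\le d\le n$ and $m\in\{M,M-n\}$. If $\Delta\ge\binom{d-1}2$, then for generic $B$ the sum

$$\sum_{j\le m}b_j^2L_j+\sum_{j>m}\langle b_j^3\rangle \tag{4.4}$$

is direct.

**Proof** Condition (4.1) defines a Zariski open set on which the $L_j$ vary algebraically. Directness of (4.4) is an open condition there. It is therefore enough to find one complex $B$ with both properties.

*The variety.* Let

$$R=\{(q(1),\dots,q(n)):\ q\text{ is a complex polynomial of degree}<d\},$$

$$X=\{z\in(\mathbb C\setminus\{0\})^n:\ (z_1^2,\dots,z_n^2)\in R\}.$$

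Any $d$ of the $n$ coordinates form a coordinate system on $R$. Squaring the coordinates makes $X$ an unramified $2^n$-fold cover of the complement of $n$ distinct hyperplanes in $R$. A small loop around the $i$th hyperplane changes the sign of $z_i$ only. Hence $X$ is smooth and connected, and so irreducible. Its tangent space is

$$T_z=\{v:\ (z_1v_1,\dots,z_nv_n)\in R\}.$$

This space has dimension $d$ and contains $z$. The sign changes $\{\pm1\}^n$ act on $X$.

*Squares.* Decompose the span of the matrices $zz^{\mathrm T}$, $z\in X$, under the sign changes. We find that it consists of all symmetric matrices whose diagonal lies in $R$. Its dimension is $\binom n2+d=M$.

Thus $M$ generic points $b_j\in X$ have independent squares, and $U$ is this space. It follows that $L_j=T_{b_j}$, so (4.1) holds.

*Cubes.* Let $Y$ be the span of the forms $z^3$, $z\in X$. It is also spanned by the $d$-dimensional spaces $V_z=z^2T_z$, which consist of the derivatives of $z^3$ along $X$.

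The dual of $Y$ is the space of homogeneous cubic polynomials restricted to $X$. It decomposes as

$$Y^*=\bigoplus_{i<j<k}\langle z_iz_jz_k\rangle\ \oplus\ \bigoplus_{i=1}^n z_iR^*, \tag{4.5}$$

where $R^*$ is the $d$-dimensional space of functions on $X$ spanned by $z_1^2,\dots,z_n^2$. The summands belong to distinct characters of the sign group. In particular, $\dim Y=\binom n3+nd$, and the hypothesis on $\Delta$ reads

$$\dim Y\ge md+(M-m)+\binom{d-1}2 . \tag{4.6}$$

*Independence of the spaces $V_z$.* Suppose that the sum of $m$ generic spaces $V_z$ is not direct. Take $P$ and $\rho$ from Lemma 1, and let $\Lambda\subset Y^*$ be the annihilator of $P$. Then $\dim\Lambda\ge m\rho$.

The pairing of a cubic with $z^2v$ is one third of its derivative at $z$ along $v$. Hence, at a generic point of $X$, the differentials of the members of $\Lambda$ span a space of dimension $\rho<d$. Moreover, $\Lambda$ is invariant under sign changes, so it is the sum of its intersections with the summands of (4.5).

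We bound these intersections by the following observation. Let $\varphi_1,\dots,\varphi_l$ be homogeneous of equal degree, with independent differentials on $T_z$. Let $g$ be a monomial such that the $g\varphi_i$ are cubic. Then the $g\varphi_i$ also have independent differentials on $T_z$. Indeed, suppose that $g\,\mathrm d\varphi+\varphi\,\mathrm dg$ vanishes on $T_z$ for a linear combination $\varphi$ of the $\varphi_i$. Evaluating it on $z\in T_z$ gives $3g(z)\varphi(z)=0$. Since $g(z)\ne0$, we get $\varphi(z)=0$ and then $\mathrm d\varphi=0$, so the combination is trivial.

Any $\rho+1\le d$ coordinates have independent differentials on $T_z$. The observation with $g=z_iz_j$ shows that each pair $\{i,j\}$ occurs in at most $\rho$ of the squarefree monomials in $\Lambda$. Independent members of $R^*$ also have independent differentials. The observation with $g=z_i$ gives $\dim(\Lambda\cap z_iR^*)\le\rho$.

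Each squarefree cubic monomial contains three pairs. For $n\ge7$ we therefore obtain

$$\dim\Lambda\le\rho\left\{\frac13\binom n2+n\right\}<\rho\left\{\binom n2+d-n\right\}\le m\rho .$$

This contradiction shows that $\sum_{j\le m}b_j^2L_j$ is direct for generic points of $X$.

Finally, cubes of points of $X$ span $Y$. By (4.6), each of the remaining $M-m$ generic cubes increases the dimension by one. All these generic conditions can be imposed together, because $X^M$ is irreducible. □

### 4.3 The Thresholds

**Theorem 3** Consider model K, G or U, with $m^*$ as in the table of Section 1. Let $A$ be generic, and in models K and G let $\Sigma$ be any positive definite diagonal matrix.

1. If $n\ge37$ and $m\le m^*$, the estimating function $f_0$ is nonsingular at every $\kappa\in\mathcal K$ such that $c_{3j}c_{5j}\ne0$ for $j\le m$. In model G it suffices that $c_{5j}\neq0$.
2. If $n\ge5$ and $m>m^*$, no estimating function is nonsingular at any $\kappa\in\mathcal K$.

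**Proof** For $m\le m^*$ we have $M\le N$. By Lemma 2 and Theorem 2, part 1 follows if there is no nonzero blind direction. By Theorem 1, part 2 follows if there is one.

In model G, let $m\le\binom n2=N-n$. Generic squares are independent modulo the $n$-dimensional space of diagonal matrices, so $\dot\Sigma\in U$ forces $\dot\Sigma=0$. The squares other than $b_j^2$ are independent modulo $b_jS_1$, so $b_jv_j\in U$ forces $v_j=0$. If instead $m>N-n$, then $U$ contains a nonzero diagonal matrix $\dot\Sigma$. Together with $v_j=0$, it gives a blind direction.

In models K and U, a blind direction remains blind when columns with zero velocity are added. It is thus enough to consider $m=m^*$ and $m=m^*+1$. Substituting $m=M$ and $m=M-n$ in (4.2) gives

$$\Delta_{\mathrm K}(d)=\binom n3-d\left\{\binom n2-n+d\right\},\qquad \Delta_{\mathrm U}(d)=\binom n3-n-d\left\{\binom n2-2n+d\right\}.$$

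For $n\ge5$, both are decreasing functions of real $d>0$. Direct expansion gives

$$\Delta_{\mathrm K}(d)=\begin{cases}d(d+1)/2&\text{at }d=(n-1)/3,\\ -d(d-1)&\text{at }d=n/3,\end{cases}$$

$$\Delta_{\mathrm U}(d)=\begin{cases}d(d-1)/2&\text{at }d=(n+1)/3,\\ -(d-1)(d-2)&\text{at }d=(n+2)/3.\end{cases}$$

At $m=m^*$ we have $d=\lfloor(n-1)/3\rfloor$ in model K and $d=\lfloor(n+1)/3\rfloor$ in model U. Hence $\Delta\ge\binom{d-1}2$. By Lemma 4 and $c_{3j}\ne0$, the map (4.3) is injective.

At $m=m^*+1$ we have $d\ge n/3$ in model K and $d\ge(n+2)/3$ in model U. Hence $\Delta<0$, and Lemma 3 applies. □

**Remark** In models K and U, the failure is not due to a lack of information in identically distributed data. Let $n\ge37$, $M\le N$ and $c_{5j}\ne0$ for $j\le m$. By Lemma 2, the map $(A,c_{51},\dots,c_{5M})\mapsto C_5$ has an injective differential at generic $A$. Fitting the sample fifth cumulant locally is therefore $\sqrt T$-consistent. This range includes $m=m^*+1$, where every estimating function is singular.

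## 5 Estimation under Time-Varying Distributions

We now show that $m^*$ limits every method once the distributions may change in time.

Fix $\kappa\in\mathcal K$ and $0<\varepsilon<1$. Let $\mathcal D_\varepsilon$ be the class of laws of $w(1),\dots,w(T)$ under which all the $w_j(t)$ are independent, have mean zero, and have densities satisfying

$$(1-\varepsilon)\kappa_j\le\kappa_{j,t}\le(1+\varepsilon)\kappa_j .$$

The Gaussian terms $\xi_0(t)$ are independent over time and independent of the $w(t)$. For a closed ball $\Theta$ of parameters centered at $\theta_0$, put

$$\mathcal R_T=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\mathcal D_\varepsilon}\ \mathrm E|\hat\theta-\theta| .$$

The infimum is over all estimators based on $x(1),\dots,x(T)$. They may depend on $\kappa$.

For the lower bound we assume that every $\kappa_j$ is positive and that

$$\zeta_j/\kappa_j,\quad \kappa_j'/\kappa_j,\quad \kappa_j''/\kappa_j,\quad \kappa_j'''/\kappa_j\quad\text{have all moments finite under }\kappa_j . \tag{5.1}$$

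Centered finite Gaussian mixtures satisfy this condition.

**Theorem 4** Consider model K, G or U, and let the mixing matrix in $\theta_0$ be generic.

1. Suppose that $n\ge37$, $m\le m^*$ and $c_{3j}c_{5j}\ne0$ for $j\le m$. If $\varepsilon$ and the radius of $\Theta$ are small enough, then $\mathcal R_T\le CT^{-1/2}$.
2. Suppose that $n\ge5$, $m>m^*$ and (5.1) holds. For every $\varepsilon$ and every positive radius, $\mathcal R_T\ge cT^{-1/4}$ for all large $T$.

The positive constants $C$ and $c$ do not depend on $T$.

**Proof** For part 1, put $\bar f(\theta')=T^{-1}\sum_tf_0(x(t),\theta')$, and let $\hat\theta$ minimize $|\bar f|$ over $\Theta$. Let $\Psi=\mathrm E\bar f$. By Theorem 2, $\Psi(\theta)=0$ at the true parameter.

The derivative of $\Psi$ depends continuously on $\theta'$, on $\theta$, and on the time-averaged moments of $w$ up to order five. For small $\varepsilon$ and a small ball, it is uniformly close to the matrix $K$ at $(\theta_0,\kappa)$. That matrix is injective by Theorem 3. Hence $|\Psi(\theta')|\ge a|\theta'-\theta|$ with a uniform constant $a>0$.

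The function $f_0$ is a polynomial in $x$ with bounded coefficients on $\Theta$, and the tenth moments of $x(t)$ are uniformly bounded. Therefore $e_T=\sup_\Theta|\bar f-\Psi|$ satisfies $\mathrm Ee_T=O(T^{-1/2})$ uniformly. Part 1 follows from

$$a|\hat\theta-\theta|\le|\bar f(\hat\theta)|+e_T\le|\bar f(\theta)|+e_T\le2e_T .$$

For part 2, take a blind direction $\dot\theta$ of unit length at $(\theta_0,\kappa)$. It exists by the proof of Theorem 3. For small $\delta>0$, let

$$p_\delta=p(\,\cdot\,;\theta_0+\delta\dot\theta,\kappa).$$

We imitate $p_\delta$ at the parameter $\theta_0$ by choosing the densities at random.

In (3.3), split each $h_j/\kappa_j$ into its mean and its centered part. Every term of (3.3) has a differentiated factor, whose integral is zero. We obtain a finite sum

$$\eta/\kappa=\sum_{\nu=1}^J g_\nu ,$$

where each $g_\nu$ has the form $r(w_j)$ or the form $r_1(w_j)r_2(w_k)$ with $j\ne k$. Every factor $r$ has all moments by (5.1), and it satisfies

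$$\mathrm E\,r(w_j)=\mathrm E\,[w_jr(w_j)]=0 . \tag{5.2}$$

Set each factor to zero where $|r|>\delta^{-1/4}$. The change has $L^4$ norm $O(\delta)$, because $\mathrm E|r|^{20}<\infty$. Restore (5.2) by adding a linear combination of $1$ and $\operatorname{sign}w_j$. The corresponding linear system has determinant $\mathrm E|w_j|>0$, so its solution is $O(\delta)$. The resulting factors satisfy

$$\|\bar r\|_\infty=O(\delta^{-1/4}),\qquad \|\bar r-r\|_4=O(\delta).$$

Let $\bar g_\nu$ be formed from these factors.

Independently at each time, choose $\nu$ uniformly from $\{1,\dots,J\}$ and a uniform sign $\sigma$. If $g_\nu$ has one factor, multiply $\kappa_j$ by $1+\delta J\bar r$. If it has two, multiply $\kappa_j$ and $\kappa_k$ by

$$1+\sigma\sqrt{\delta J}\,\bar r_1\qquad\text{and}\qquad 1+\sigma\sqrt{\delta J}\,\bar r_2 ,$$

respectively. Leave the other densities unchanged. For small $\delta$, every sequence produced in this way belongs to $\mathcal D_\varepsilon$.

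After averaging over these choices, the $w(t)$ are independent with common density $\kappa(1+\delta\sum_\nu\bar g_\nu)$. Hence the $x(t)$ are independent with common density

$$\tilde p_\delta=p_0(1+\delta\bar u),\qquad \bar u=\mathrm E_{\theta_0,\kappa}\Bigl[\sum_\nu\bar g_\nu\Bigm|x\Bigr].$$

By (3.4), the score $u=\dot p/p_0$ equals $\mathrm E[\eta/\kappa\mid x]$. Thus $u\in L^4(p_0)$ and $\|\bar u-u\|_{L^4(p_0)}=O(\delta)$. The inequality $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$ now gives

$$\bigl\|\sqrt{\tilde p_\delta}-\sqrt{p_0}\,(1+\delta u/2)\bigr\|_2=O(\delta^2). \tag{5.3}$$

The same estimate holds for $p_\delta$. To see this, differentiate the conditional density of $x$ given $s$ once and twice in $\delta$, and divide by that density. In models K and G the results are polynomials in $s$ and $\xi$. In model U they are polynomials in $s$ and the ratios in (5.1). Their moments are bounded uniformly for small $\delta$, and their conditional expectations given $x$ are $\dot p_\delta/p_\delta$ and $\ddot p_\delta/p_\delta$. Consequently

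$$\partial_\delta^2\sqrt{p_\delta}=\sqrt{p_\delta}\left\{\frac{\ddot p_\delta}{2p_\delta}-\frac{\dot p_\delta^{\,2}}{4p_\delta^2}\right\}$$

is bounded in $L^2$. Taylor's formula gives (5.3) with $p_\delta$ in place of $\tilde p_\delta$.

The Hellinger distance between $p_\delta$ and $\tilde p_\delta$ is therefore $O(\delta^2)$. The total variation distance between their $T$-fold products is $O(\sqrt T\delta^2)$, which is at most $1/2$ if $\delta=c_0T^{-1/4}$ with $c_0$ small.

By Le Cam's two-point argument, any estimator has error at least $\delta/2$ with probability at least $1/4$ under one of the two laws. Each law is a mixture over $\mathcal D_\varepsilon$ at a fixed parameter in $\Theta$. Hence $\mathcal R_T\ge\delta/8$. □

## 6 Discussion

For $n\ge37$, generic mixing and sources with nonzero third and fifth cumulants, we have determined the full range of the estimating function method. It extends from fewer than $n$ sources to about $n^2/2$. The Gaussian assumption on the noise can be dropped without introducing bias, and the cost relative to model G is exactly $n-\lfloor(n+1)/3\rfloor$ sources.

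The restrictions play different roles. The impossibility part of Theorem 3 needs only $n\ge5$ and no condition on the cumulants. The bound $n\ge37$ in the existence part comes from Lemma 2, and we do not claim that $m^*$ is attained for smaller $n$. Nor do we claim that it is attained at symmetric sources. The estimator of Theorem 4 is local, and we have not studied how to find a starting point for it.

The results concern condition I, in which the variances belong to the nuisance parameter. Condition II of Kawanabe and Murata fixes the source variances and admits more unbiased functions. Theorem 4 shows that these cannot restore the rate $T^{-1/2}$ beyond $m^*$ when the distributions, including their variances, fluctuate. The exact minimax rate beyond $m^*$ remains open, since $T^{-1/4}$ is only a lower bound.

## References

[1] Ådlandsvik, B. (1987). Joins and higher secant varieties. *Mathematica Scandinavica*, **61**, 213–222.

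[2] Alexander, J., and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, **4**, 201–222.

[3] Amari, S., and Cardoso, J.-F. (1997). Blind source separation: semiparametric statistical approach. *IEEE Trans. on Signal Processing*, **45**, 2692–2700.

[4] Amari, S., and Kawanabe, M. (1997). Information geometry of estimating functions in semiparametric statistical models. *Bernoulli*, **3**, 29–54.

[5] Blomenhofer, A. T., and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[6] Bonhomme, S., and Robin, J.-M. (2009). Consistent noisy independent component analysis. *Journal of Econometrics*, **149**, 12–25.

[7] De Lathauwer, L., Castaing, J., and Cardoso, J.-F. (2007). Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. on Signal Processing*, **55**, 2965–2973.

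[8] Eriksson, J., and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, **11**, 601–604.

[9] Goldstein, L., and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, **7**, 935–952.

[10] Kawanabe, M., and Müller, K.-R. (2005). Estimating functions for blind separation when sources have variance dependencies. *Journal of Machine Learning Research*, **6**, 453–482.

[11] Kawanabe, M., and Murata, N. (2000). Independent component analysis in the presence of Gaussian noise. Technical Report METR 2000-02, University of Tokyo.

[12] Mesters, G., and Zwiernik, P. (2022). Non-independent components analysis. arXiv:2206.13668.

[13] Nenashev, G. (2017). A note on Fröberg's conjecture for forms of equal degrees. *Comptes Rendus Mathématique*, **355**, 272–276.

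[14] Ribot, A., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

[15] Wang, K., and Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.
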